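# AN ASYMPTOTICALLY EXACT EXCHANGE RATE BETWEEN NARROW-HEAD LINEAR ATTENTION AND LOW-RANK FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent comparison of in-context learning with low-rank fine-tuning finds a critical depth for one hand-built attention mechanism. We optimize over all weights. In the same Gaussian model, with dimension $d$, fixed rank $r$, task scale $\tau$ and noise level $\sigma$, consider linear-attention networks of any width, with any registers, whose squared head dimensions sum to at most $n$. Suppose that $d^{1+\Omega(1)}\le n=o(d^2/\log d)$, that $d\ll K\le d^{O(1)}$, and that the readout is unrestricted. We prove that the least risk with $K$ demonstrations at depth $L$ is
$$\tau^2rd\,(d/K)^L+2\sigma^2rd/K,$$
up to a factor $1+o(1)$ in $K$, uniformly in $L$. A linear readout costs at most a constant number of extra layers. For $d\ll m\le d^{O(1)}$, this determines the exchange rate against the leading-order risk of an $m$-example fine-tune at every depth. The critical depth is $L^\dagger=\log(\tau^2m/2\sigma^2)/\log(m/d)$. One-dimensional heads attain it without registers, and registers cannot lower it to leading order. One full-dimensional head per layer reaches parity in $\log_2L^\dagger+O(1)$ layers.

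## 1 INTRODUCTION

How many demonstrations does a network of depth $L$ need to match a rank-$r$ fine-tune on $m$ examples? Anonymous (2027) calls the ratio of the two counts the exchange rate. That paper shows that linear attention with register tokens can run factored gradient descent. The resulting rate diverges below a critical depth, which the register initialization sets, and reaches 1:1 above it.

Two questions remain open there. First, the depth law describes one mechanism, and its authors note that it is not a lower bound for other weights. Second, head bottlenecks are treated by two arguments of limited reach. One assumes that the estimator is linear in the labels. The other confines the output to the span of the value matrices, and says nothing once their ranks sum to $d$. We settle both questions asymptotically for networks with narrow heads.

**What a head reads.** A linear-attention head of dimension $h$ sees the demonstrations through $h^2$ linear functionals of their Gram matrix, chosen by the earlier layers. We call the sum of $h^2$ over all heads the *read budget*. When this budget is $o(d^2/\log d)$, each layer divides the error by at most about $K/d$, regardless of how much the network stores. A tuned first-order method achieves the same factor.

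**Contributions.**

- **A lower bound for all weights.** Theorem 1 limits the gain per layer to $(1+\delta)K/d$. It holds for every rank and depth, once $K/d$ exceeds a constant depending on $\delta$ and the budget is at most $cd^2/\log K$.
- **The optimal exchange rate at every depth.** For fixed rank, $d\ll K\le d^{O(1)}$ and an unrestricted readout, $d^{1+\beta}$ one-dimensional heads are optimal for any fixed $\beta\in(0,1)$ (Theorem 2 and Corollary 1).
- **An exponential separation by head dimension.** At width $O(d)$, standard layers with heads of dimension $o(d/\log^2d)$ need depth $(1-o(1))L^\dagger$ for parity. Single-head layers need only $\log_2L^\dagger+O(1)$ (Section 6).

## 2 Related Work

**Attention as an optimizer.** Linear attention can run gradient descent (Von Oswald et al., 2023), and one gradient step is optimal for one unconstrained layer (Mahankali et al., 2023). Deeper networks can run Newton's iteration (Fu et al., 2024), which our wide-head construction uses. The closest depth bounds are those of Gatmiry et al. (2024). For condition number $\kappa$, they prove $\Omega(\sqrt\kappa)$ when the weights have gradient-descent form and $\Omega(\log\kappa)$ in general. We obtain a first-order barrier from the ranks of the heads alone. Bhojanapalli et al. (2020) and Amsel et al. (2024) study other limits of low-rank heads.

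**Query lower bounds.** Braverman et al. (2020) and Dereziński et al. (2026) bound the number of matrix–vector products needed for linear systems. Celentano et al. (2020) find the optimal estimation error of first-order methods after a fixed number of iterations, and our error recursion is the large-$K/d$ form of their state evolution. Attention heads can make more general queries than these models allow. Kacham & Woodruff (2023) allow general linear measurements. They prove that recovering a planted spike to constant relative error takes $\Omega(\log d/\log\log d)$ rounds of $d^{2-\Omega(1)}$ measurements. An exchange rate requires more: the sharp factor per round, for a Gram matrix, down to polynomially small error.

**Tools.** We bound the curvature of a marginal likelihood by the change-of-variables method of Ball et al. (2003) and Artstein et al. (2004). We integrate that bound along a space–time path, as in the Harnack inequality of Li & Yau (1986). Gaussian side information of increasing precision is familiar from stochastic localization (El Alaoui & Montanari, 2022). The upper bound combines Chebyshev iteration with column sketching (Halko et al., 2011).

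## 3 Problem Setup

**Data-generating process.** We use the model of Anonymous (2027). The task is $W=UA$, where $U\in\mathbb R^{d\times r}$ is Haar-distributed with orthonormal columns and $A$ has independent $\mathcal N(0,\tau^2)$ entries. The $K$ demonstrations are the rows of $X$ and $Y=XW^\top+E$, where $X$ and $E$ have independent $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$ entries. The scales $\sigma,\tau>0$ are fixed. Put
$$G=[X\ Y]^\top[X\ Y],\qquad \hat\Sigma=X^\top X/K,\qquad \hat S=Y^\top X/K,\qquad \hat C=Y^\top Y/K .$$
The risk of a prediction $\hat y$ at an independent query $x_q\sim\mathcal N(0,I_d)$ is $\mathbb E\|\hat y-Wx_q\|^2$.

**Networks.** A fixed linear map $\Psi$ embeds each demonstration $(x_i,y_i)$ and the query $(x_q,0)$. Any number of fixed register tokens may be added. The demonstrations and registers are the keys. A layer updates every token by
$$e\leftarrow e+\sum_hP_h\hat GQ_he,\qquad \hat G=\frac1K\sum_{\text{keys}}e_ie_i^\top .$$
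The read budget is $\sum\operatorname{rank}(P_h)\operatorname{rank}(Q_h)$, summed over all heads and layers. The prediction is a measurable function of the query's final state, called the readout. Width is unrestricted, and the weights may depend on $K$.

Let $R_n(K,L)$ be the infimum of the risk over depth-$L$ networks of budget at most $n$. Let $R_n^{\rm lin}(K,L)\ge R_n(K,L)$ be the same infimum with a linear readout, which is the architecture of Anonymous (2027).

**Exchange rate.** We represent fine-tuning by the leading term of its risk, $\sigma^2r(2d-r)/m$ (Anonymous, 2027, Proposition 5). For a class of networks, $K^*(m,L)$ is the least $K$ at which the optimal depth-$L$ risk is at most this value.

## 4 What narrow heads can read

An *$L$-round estimator with $n$ queries* observes at most $n$ linear functionals of $G$, exactly, in $L$ batches. Each batch may depend measurably on the earlier answers.

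**Lemma 1 (Layers are rounds).** *The prediction of a depth-$L$ network with read budget $n$ is a function of $x_q$ and the answers of an $L$-round estimator with $n$ queries.*

At depth one, counting dimensions already gives an exact bound.

**Proposition 1 (One layer).** *Let $R_0=\tau^2rd$. For all $d,r,K$ and $n\le d^2$,*
$$R_n^{\rm lin}(K,1)=R_0-\frac n{d^2}\cdot\frac{R_0^2}{R_0(1+(d+1)/K)+\sigma^2d^2/K}.$$

Both proofs are in Appendix A. Anonymous (2027, Appendix J.6) trains one-layer models at $(d,r,K)=(10,2,70)$ and $\sigma=\tau=1$. The read budget accounts for the reported risks, which the range bound of that paper does not.

| heads | range bound | Proposition 1 | reported risk |
|---|---|---|---|
| four of rank 2 ($n=16$) | 4 | 17.40 | 17.45 |
| unconstrained ($n=100$) | 0 | 3.721 | 3.723 |

At greater depth this count no longer suffices, because the functionals are chosen adaptively and the task has only $r(2d-r)$ parameters.

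## 5 Critical depth over all weights

**Theorem 1 (Each round gains at most $K/d$).** *For $\delta\in(0,1/2]$ there are $C,c>0$, depending only on $\delta,\sigma,\tau$, with the following property. Let $1\le r\le d$, $K\ge Cd$, $d\le n\le cd^2/\log K$ and $L\ge1$. Every $L$-round estimator $\hat W$ with $n$ queries, even one that is given $U$, satisfies*
$$\mathbb E\|\hat W-W\|_F^2\ \ge\ (1-\delta)\left[\tau^2rd\left(\frac{(1-\delta)d}{K}\right)^{L}+\frac{\sigma^2rd}{K}\right].$$

The matching result holds in the following regime.

**Assumption 1.** *The rank $r$ and constants $\beta\in(0,1)$, $C_0>1$ are fixed, and $d\to\infty$. The budget satisfies $d^{1+\beta}\le n=o(d^2/\log d)$. The depth $L=L(d)\ge1$ is arbitrary.*

Write $\mathcal R(K,L)=\tau^2rd\,(d/K)^L+2\sigma^2rd/K$.

**Theorem 2 (Optimal risk at every depth).** *Let Assumption 1 hold, with $K/d\to\infty$ and $K\le d^{C_0}$. For every $\delta\in(0,1)$ and all large $d$,*
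$$\boxed{\ \mathcal R\big((1+\delta)K,L\big)\le R_n(K,L)\le\mathcal R\big((1-\delta)K,L\big).\ }$$
*Moreover, $R_n^{\rm lin}(K,L+L_0)\le\mathcal R((1-\delta)K,L)$ for a constant $L_0=L_0(\beta,C_0)$. Both upper bounds use one-dimensional heads and no registers.*

**Corollary 1 (Exchange rate).** *Let Assumption 1 hold, with $m/d\to\infty$ and $m\le d^{C_0}$. For networks of budget $n$ with unrestricted readout, $K^*(m,L)/m=(1+o(1))\rho$, where $\rho>1$ solves*
$$\frac1\rho+\frac{(m/d)^{L^\dagger-L}}{\rho^L}=1,\qquad L^\dagger=\frac{\log(\tau^2m/2\sigma^2)}{\log(m/d)}. \tag{1}$$

**Proof idea.** Suppose that a row $v$ of $A$ is known up to an error $\Delta$. A gradient measures $\Delta$ with noise $(\hat\Sigma-I)\Delta$, of squared length about $(d/K)\|\Delta\|^2$. To cancel this noise, the same round must measure much of $\hat\Sigma$ along $\Delta$. A subquadratic budget can do so only for a small subspace of directions. That subspace is chosen before the round, and by induction it misses most of $\Delta$.

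The difficulty is that exact answers may determine a few nonlinear functions of $v$ far more accurately than the rest. These can dominate the Fisher information. We therefore smooth the likelihood by a heat flow, under which they cost only a logarithm, and at the same time dilate the set of tasks on which the estimator is unusually accurate. The probability of this set grows exponentially along the flow, so it must have been exponentially small at the start.

**Consequences.** For $L\ge L^\dagger+1$, (1) gives $1-1/\rho\le d/m$, so the rate tends to one. For $L\le(1-\delta)L^\dagger$, it gives $\rho\ge(m/d)^\delta\to\infty$. At every depth, $K^*$ is within a factor $2+o(1)$ of
$$\max\left\{m,\ d\,(\tau^2m/2\sigma^2)^{1/L}\right\}.$$
No initialization scale appears. In particular, narrow heads do not force the rate $d^2/[r(2d-r)]$ that label-linear estimators pay.

## 6 What registers and wide heads can buy

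In this section $r$ is fixed, $m/d\to\infty$ and $m\le d^{C_0}$.

**Corollary 2 (Two families that need depth $L^\dagger$).** *Fix $\delta>0$ and let $1\le L\le(1-\delta)L^\dagger$. Then $K^*(m,L)/m\to\infty$ for each family below, even if its weights and registers depend on $U$.*

*(a) Networks of width $D=O(d)$ with $D/h$ heads of dimension $h=o(d/\log^2d)$ in each layer.*

*(b) $L$ steps of factored gradient descent with $o(d/\log^2d)$ registers, from any initialization independent of $A$ and the data given $U$, with any update rule based on past factor gradients.*

Part (b) gives a lower limit on the depth that pretrained registers can achieve. Wide heads escape this limit.

**Proposition 2 (Wide heads).** *Networks of width $O(d)$, with one head per layer, no registers and a linear readout, achieve $K^*/m\le1+o(1)$ at depth $\log_2L^\dagger+O(1)$.*

At $m=d\log d$, for example, family (a) needs $(1-o(1))\log d/\log\log d$ layers, while single-head layers need $O(\log\log d)$. Both have $O(d^2)$ parameters per layer.

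## 7 Discussion and Limitations

**Scope of the model.** The results concern linear attention with linearly embedded Gaussian demonstrations. Softmax, positional encodings and nonlinear maps on demonstration tokens fall outside Lemma 1. The lower bounds cover trained weights. The upper bounds do not show that training finds the optimal ones.

**What remains open.** Theorem 1 needs $K/d$ to exceed an unspecified constant, so it makes no numerical prediction at a ratio such as $K=7d$. Budgets between $d^2/\log d$ and $d^2$ are not covered. For a linear readout, the depth is determined only up to the additive constant $L_0$, which matters when $L^\dagger$ is bounded. The optimal narrow-head construction has width up to $d^{1+\beta}$.

## 8 Conclusion

Under Assumption 1, the best narrow-head network has the risk of a tuned first-order method that takes one step per layer. Its critical depth depends on the sample size, the dimension and the signal-to-noise ratio. Registers and extra width leave this depth unchanged to leading order, whereas full-dimensional heads reduce it to its logarithm plus a constant.

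## References

N. Amsel, G. Yehudai, and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

Anonymous. A depth-indexed sample-complexity exchange rate between in-context learning and low-rank fine-tuning. Submitted to ICLR, 2027.

S. Artstein, K. Ball, F. Barthe, and A. Naor. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.*, 17, 2004.

Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.*, 16, 1988.

K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Math. J.*, 119, 2003.

S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. *ICML*, 2020.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

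K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 68, 2022.

D. Fu, T.-Q. Chen, R. Jia, and V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. *NeurIPS*, 2024.

K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka, and S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

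P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 156, 1986.

A. Mahankali, T. Hashimoto, and T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576, 2023.

J. Von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

## A Standard facts and proofs for Section 4

Unmarked matrix norms are operator norms. Let $Z$ be an $N\times M$ standard Gaussian matrix with $N\ge M$. Besides chi-square tail bounds, we use three facts.

- **(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt M+t$ of $\sqrt N$ (Davidson & Szarek, 2001).
- **(F2)** If $M\ge2$, $N-M\ge4$ and $t\ge1$, then $\mathbb P\big(\|Z^+\|\ge te\sqrt N/(N-M+1)\big)\le t^{-(N-M)}$ (Halko et al., 2011, Proposition 10.4).
- **(F3)** If $M\to\infty$ and $N/M\to\infty$, the spectral distribution of $\frac12\sqrt{N/M}\,(Z^\top Z/N-I)$ converges in probability to the semicircle law on $[-1,1]$ (Bai & Yin, 1988).

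**Proof of Lemma 1.** After $l$ layers, every token equals a common matrix $T_l$ times its initial value. The keys then have
$$\hat G=T_l(\Psi G\Psi^\top+G_{\rm reg})T_l^\top/K,$$
where $G_{\rm reg}$ is the fixed Gram matrix of the registers. Take rank factorizations $P_h=O_hV_h^\top$ and $Q_h=J_hN_h^\top$. Given $T_l$, the matrix $T_{l+1}$ is determined by the entries of the matrices $V_h^\top\hat GJ_h$. Each head thus contributes $\operatorname{rank}(P_h)\operatorname{rank}(Q_h)$ known affine functionals of $G$. ∎

Given the answers and $x_q$, the best prediction is $\hat Wx_q$ with $\hat W=\mathbb E[W\mid\text{answers}]$. Lower bounds on $\mathbb E\|\hat W-W\|_F^2$ therefore apply to every readout.

**Proof of Proposition 1.** The prediction is $\hat Wx_q$, where $\hat W$ is affine in $G$ and lies in a fixed affine space of dimension at most $n$.

By the symmetry $(W,E)\mapsto(-W,-E)$, both $W$ and $\hat S$ are centered and uncorrelated with $\hat\Sigma$ and $\hat C$. By left and right orthogonal invariance, the covariance of $\hat S$ and its cross-covariance with $W$ are multiples of the identity on $\mathbb R^{d\times d}$. The best affine predictor of $W$ is therefore $\alpha\hat S$, with
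$$\alpha=R_0/\mathbb E\|\hat S\|_F^2,\qquad \mathbb E\|\hat S\|_F^2=R_0(1+(d+1)/K)+\sigma^2d^2/K .$$
The risk of $\hat W$ equals $R_0-\alpha R_0+\mathbb E\|\hat W-\alpha\hat S\|_F^2$. By isotropy, the last term is at least $(1-n/d^2)\alpha R_0$. Equality holds when the heads read $n$ distinct entries of $\hat S$ and multiply them by $\alpha$. ∎

## B Proof of Theorem 1

### B.1 Reduction to one row

Condition on the estimator's random seed, on $U$, and on all rows of $A$ except one, $v$. Let $u$ be the corresponding column of $U$. Append to $x$ the $d-1$ noise coordinates orthogonal to $u$, divided by $\sigma$. This gives a standard Gaussian vector in $\mathbb R^q$ with $q=2d-1$. Each demonstration is a known linear function of this vector and its label along $u$.

It thus suffices to study the model
$$y=Zv+\sigma\varepsilon,\qquad v\sim\mathcal N(0,\tau^2I_d),\qquad \mathbb R^d\subset\mathbb R^q,$$
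where $Z\in\mathbb R^{K\times q}$ and $\varepsilon\in\mathbb R^K$ are standard Gaussian. With $S=Z^\top Z$, a query returns $\langle M,S\rangle+b^\top Z^\top y+b_0\|y\|^2$ for a symmetric $M$.

**Constants.** Choose $\theta$ small in terms of $\delta$, and then $\iota$ small in terms of $\theta$. Put $\eta=\iota/\log K$. Finally choose $C$ large and $c$ small. The hypotheses imply $\log K\le cd$, so $d$ is as large as we wish, and
$$d/K\le\iota^2,\qquad \eta d\ge1,\qquad 4n/(\eta d)\le\theta d .$$
Below, $C_1$ is an absolute constant and $C_\theta$ depends only on $\theta$. Both may change from line to line.

**Heavy directions.** Write $x\odot x'=xx'^\top+x'x^\top$. For a center $w\in\mathbb R^d$, put
$$g=Z^\top(y-Zw),\qquad N=\|y-Zw\|^2 .$$
A query equals $\langle M+\frac12b\odot w+b_0ww^\top,S\rangle$ plus a known function of $(g,N)$. Let $\mathcal L$ be the span of these matrices over all queries made, enlarged to dimension $n$ by a fixed measurable rule. Let $\Pi$ be the Frobenius projection onto $\mathcal L$, and let $M_1,\dots,M_n$ be an orthonormal basis of $\mathcal L$. For $\zeta\in\mathbb R^q$,
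$$\sum_{i=1}^q\|\Pi(\zeta\odot e_i)\|_F^2=\zeta^\top H\zeta,\qquad H=4\sum_kM_k^2,\qquad \operatorname{tr}H=4n .$$
Let $\mathcal H$ be the span of the eigenvectors of $H$ with eigenvalue above $\eta d$. Then $\dim\mathcal H\le\theta d$, and
$$\sum_i\|\Pi(\zeta\odot Se_i)\|_F^2\le\eta d\,\|S\|^2\|\zeta\|^2\qquad\text{for }\zeta\perp\mathcal H. \tag{2}$$
The space $\mathcal H$ depends only on $w$ and the queries. In particular, it does not depend on the answers in the last round.

### B.2 Curvature of the smoothed likelihood

Let $D=\operatorname{diag}(I_d,\theta I_{q-d})$. For $s\ge0$ and $\Delta\in\mathbb R^q$, let $p_s(S,g;\Delta)$ be the density of
$$S\sim\mathrm{Wishart}_q(K,I),\qquad g\mid S\sim\mathcal N(S\Delta,\Omega),\qquad \Omega=\sigma^2S+sSDS .$$
The true density of $(S,g)$ given $v$ is $p_0(\cdot\,;v-w)$. The density $p_s$ is obtained from $p_0$ by adding $\mathcal N(0,sD)$ noise to $\Delta$.

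Fix $g$ and a translate $\mathcal F$ of $\mathcal L^\perp$ that meets the positive definite cone. Put $\ell_s(\Delta)=\int_{\mathcal F}p_s\,dS$, and let $\mathbb E_{\mathcal F}$ denote expectation under the density $p_s/\ell_s$ on $\mathcal F$. Then
$$\partial_s\ell_s=\tfrac12\sum_iD_{ii}\,\partial_i^2\ell_s . \tag{3}$$
We may differentiate twice under the integral. Indeed, the Wishart factor $(\det S)^{(K-q-1)/2}e^{-\operatorname{tr}S/2}$ absorbs the inverse powers of $S$ that arise and decays exponentially. So $p_s$, extended by zero outside the cone, is $C^2$ with integrable derivatives.

Fix $a\in[\sigma^2,K\sigma^2]$ and define
$$\xi=g-S\Delta,\qquad \chi^2=\frac{\xi^\top\Omega^{-1}\xi}{d},\qquad \kappa=\max\Big\{\frac{\|S\|}K,\ K\|S^{-1}\|\Big\},$$
$$\omega=\sigma^2+sK,\qquad \psi(s)=\frac dK+\frac{\eta a}{\omega}+\sqrt{\frac{da}{K\omega}} .$$

**Lemma 2 (Curvature bound).** *If $\|\Delta\|^2\le9a/\theta$ and $\sigma^2+\operatorname{dist}^2(\Delta,\mathcal H)\ge(1-\theta)^2a$, then*
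$$-\sum_iD_{ii}\,\partial_i^2\log\ell_s(\Delta)\le\frac{dK}a\,\mathbb E_{\mathcal F}\Theta,\qquad \Theta=\kappa^8\big[1+C_1\theta+C_\theta(1+\chi^2)\psi(s)\big].$$

*Proof.* Let $\Delta_\perp$ be the component of $\Delta$ orthogonal to $\mathcal H$, and put $\zeta=\Delta_\perp/(\sigma^2+\|\Delta_\perp\|^2)$. Then
$$\|\zeta\|^2+\frac{(1-\zeta^\top\Delta)^2}{\sigma^2}=\frac1{\sigma^2+\|\Delta_\perp\|^2}\le\frac{1+C_1\theta}{a}. \tag{4}$$

Hold $\zeta$ fixed, and define the linear map
$$F_i(S)=-(I-\Pi)(\zeta\odot Se_i).$$
For small $\epsilon$, the map $S\mapsto S+\epsilon F_i(S)$ is an affine bijection of $\mathcal F$. With $V=-\log p_s$, a change of variables gives
$$\ell_s(\Delta+\epsilon e_i)=\det\big(I+\epsilon F_i|_{\mathcal L^\perp}\big)\int_{\mathcal F}e^{-V(S+\epsilon F_i(S),\,\Delta+\epsilon e_i)}\,dS .$$
Let dots denote derivatives at $\epsilon=0$. Differentiating the logarithm twice and dropping the variance of $\dot V$ yields
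$$-\partial_i^2\log\ell_s\le\mathbb E_{\mathcal F}\ddot V+\operatorname{tr}\big((F_i|_{\mathcal L^\perp})^2\big). \tag{5}$$
The trace is at most the squared Hilbert–Schmidt norm of $S\mapsto\zeta\odot Se_i$, which is at most $2(q+1)\|\zeta\|^2$. Its sum over $i$ is at most $C_1d^2/a$.

Up to a constant,
$$V=-\tfrac{K-q-1}2\log\det S+\tfrac12\operatorname{tr}S+\tfrac12\log\det\Omega+\tfrac12\xi^\top\Omega^{-1}\xi .$$
Write $F=F_i(S)$ and $z=\Omega^{-1}\xi$. The last term has second derivative
$$\|\Omega^{-1/2}(\dot\xi-\dot\Omega z)\|^2+z^\top\ddot\xi-\tfrac12z^\top\ddot\Omega z .$$
Since $\ddot\Omega=2sFDF\succeq0$ and $\ddot\xi=-2Fe_i$, we obtain
$$\ddot V\le\frac{\kappa^2}{2K}\|F\|_F^2+s\operatorname{tr}(\Omega^{-1}FDF)+\|\Omega^{-1/2}(\dot\xi-\dot\Omega z)\|^2+2\|z\|\|F\| . \tag{6}$$
The definitions give
$$\Omega\succeq\frac{\theta K\omega}{\kappa^2}I,\qquad \|F\|_F\le2\kappa K\|\zeta\|,\qquad \|\dot\Omega\|\le2\kappa\omega\|F\|,\qquad \|z\|^2\le\frac{\kappa^2\chi^2d}{\theta K\omega}. \tag{7}$$
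We sum the four terms of (6) over $i$ with weights $D_{ii}$, using $\operatorname{tr}D\le(1+\theta)d$.

*First term.* We have $\|F\|_F^2\le2\|\zeta\|^2\|Se_i\|^2+2(\zeta^\top Se_i)^2$. The sum is therefore at most
$$\kappa^4K\|\zeta\|^2(\operatorname{tr}D+1). \tag{8}$$

*Second and fourth terms.* By (7) and $sK\le\omega$, their sums are at most $C_\theta\kappa^4d/a$ and $C_\theta\kappa^2\chi\,d\sqrt{dK/(a\omega)}$.

*Third term.* Expanding $F$ gives
$$\dot\xi=-F\Delta-Se_i=-(1-\zeta^\top\Delta)Se_i+r_i,\qquad r_i=(e_i^\top S\Delta)\zeta-\Pi(\zeta\odot Se_i)\Delta .$$
The third term is thus at most
$$(1+\theta)(1-\zeta^\top\Delta)^2\|\Omega^{-1/2}Se_i\|^2+C_\theta\|\Omega^{-1/2}r_i\|^2+C_\theta\|\Omega^{-1/2}\dot\Omega z\|^2 .$$
Because $\Omega\succeq\sigma^2S$, the first part sums to at most
$$(1+\theta)\,\kappa K\operatorname{tr}D\,(1-\zeta^\top\Delta)^2/\sigma^2 . \tag{9}$$
By (2),
$$\sum_i\|r_i\|^2\le2\kappa^2K^2\|\zeta\|^2\|\Delta\|^2(1+\eta d),$$
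so the second part sums to at most $C_\theta\kappa^4\eta dK/\omega$. By (7), the last part sums to at most $C_\theta\kappa^8\chi^2d^2/a$.

By (4), the quantities (8) and (9) total at most $\kappa^4(1+C_1\theta)dK/a$. Every other contribution is at most $C_\theta\kappa^8(1+\chi^2)\psi(s)\,dK/a$. ∎

### B.3 One round

**Lemma 3.** *Fix $w,\mu\in\mathbb R^d$, $a\in[\sigma^2,K\sigma^2]$ and $0<\gamma\le\theta K/a$, and let $v\sim\mathcal N(\mu,I_d/\gamma)$. Suppose an algorithm makes at most $n$ adaptive queries and outputs an affine space $\mathcal A\subset\mathbb R^q$ of dimension at most $\theta d$. Then the event*
$$\|v-w\|^2\le\frac{4a}\theta,\qquad \sigma^2+\operatorname{dist}^2(v,w+\mathcal H)\ge a,\qquad \operatorname{dist}^2(v,\mathcal A)\le(1-\delta)\frac{da}K \tag{10}$$
*has probability at most $e^{-\theta\delta d/8}$.*

*Proof. Step 1: remove $N$.* Regard the algorithm as receiving $(g,N)$ and then querying $S$. Given $(v,S,g)$, the variable $N-g^\top S^{-1}g$ is $\sigma^2$ times a chi-square with $K-q$ degrees of freedom. The conditional density of $N$ is thus at most $\sigma^{-2}$.

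Given $v$, the variable $N$ is $\sigma^2+\|v-w\|^2$ times a chi-square with $K$ degrees of freedom. Under the first condition in (10), it exceeds $10K^2\sigma^2/\theta$ with probability at most $e^{-K/8}$. Hence (10) has probability at most
$$e^{-K/8}+\frac{10K^2}{\theta}\sup_{N_0}\mathbb P(\mathcal E_{N_0}), \tag{11}$$
where $\mathcal E_{N_0}$ is the event (10) for the algorithm run with the constant $N_0$ in place of $N$. Fix $N_0$ and write $\mathcal E=\mathcal E_{N_0}$.

*Step 2: the likelihood.* Orthonormalize the queries in order, skip redundant ones, and make the padding queries last. The transcript is
$$t=(g,\langle M_1,S\rangle,\dots,\langle M_n,S\rangle),$$
where each $M_k$ depends only on the preceding coordinates. Applying Fubini's theorem once per query shows that under $p_s(\cdot\,;\Delta)$ the transcript has density $\ell_s(\Delta;t)=\int_{\mathcal F_t}p_s\,dS$. Here $\mathcal F_t$ is the affine space of matrices consistent with $t$. We may ignore transcripts for which $\mathcal F_t$ misses the positive definite cone. The event $\mathcal E$ is a set of pairs $(v,t)$.

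*Step 3: dilation.* Project $\mathcal A-\mu$ onto $\mathbb R^d$, and let $P_t$ be the projection of $\mathbb R^d$ onto the orthogonal complement of its linear span. Then $\operatorname{rank}P_t\ge(1-2\theta)d$, and $u=P_t(v-\mu)$ satisfies $\|u\|\le\operatorname{dist}(v,\mathcal A)$.

Put $j=K/a$ and $s_1=\theta/j$, and let $\pi$ be the density of $v$. For $0\le s\le s_1$, define
$$u_s=e^{js}u,\qquad v_s=v-u+u_s,\qquad \phi_s(v,t)=e^{js\operatorname{rank}P_t}\,\pi(v_s)\,\ell_s(v_s-w;t).$$
The first factor is the Jacobian of $v\mapsto v_s$ at fixed $t$. So $\phi_s$ is a probability density, and $\int_{\mathcal E}\phi_0=\mathbb P(\mathcal E)$.

On $\mathcal E$ we have $j\|u_s\|^2\le e^{2\theta}(1-\delta)d$ and $\|v_s-v\|\le\theta\sqrt a$. Lemma 2 therefore applies at $\Delta=v_s-w$ throughout the path. By (3),
$$\frac{\mathrm d}{\mathrm ds}\log\ell_s(v_s-w)=\frac12\sum_iD_{ii}\big[\partial_i^2\log\ell_s+(\partial_i\log\ell_s)^2\big]+j\,u_s^\top\nabla\log\ell_s .$$
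The vector $u_s$ lies in $\mathbb R^d$, where $D_{ii}=1$. Completing the square bounds the right side below by $-\frac12jd\,\mathbb E_{\mathcal F}\Theta-\frac12j^2\|u_s\|^2$. Also,
$$\frac{\mathrm d}{\mathrm ds}\log\pi(v_s)=-\gamma j\|u_s\|^2\ge-\theta j^2\|u_s\|^2 .$$
Adding the Jacobian term gives, on $\mathcal E$,
$$\partial_s\log\phi_s\ge\frac{jd}2\big[1+\delta-C_1\theta-\mathbb E_{\mathcal F}\Theta\big]. \tag{12}$$

*Step 4: integration.* Let $\mathcal B=\{\kappa>1+\theta\}\cup\{\chi^2>8\}$. Outside $\mathcal B$, we have $\Theta\le1+C_1\theta+C_\theta\psi$.

Under $p_s(\cdot\,;\Delta)$, for every $s$ and $\Delta$, the matrix $S$ is Wishart and $d\chi^2$ is an independent chi-square with $q$ degrees of freedom. So (F1) gives $\mathbb P(\mathcal B)\le3e^{-d}$, and (F1) and (F2) give $\mathbb E\kappa^{16}\le C_1$. Changing variables to $v_s$ and applying Cauchy–Schwarz yields
$$\int\mathbb E_{\mathcal F}[\Theta\mathbf 1_{\mathcal B}]\,\phi_s\,dv\,dt\le C_\theta(1+\psi(s))\,e^{-d/2}. \tag{13}$$

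Define
$$\Gamma(s)=\int_0^sjd\,\big(\delta/2-C_1\theta-C_\theta\psi(s')\big)\,ds' .$$
Then (12) implies, on $\mathcal E$,
$$\partial_s(e^{-\Gamma}\phi_s)\ge-jd\,e^{-\Gamma}\,\mathbb E_{\mathcal F}[\Theta\mathbf 1_{\mathcal B}]\,\phi_s . \tag{14}$$
Direct integration gives
$$\int_0^{s_1}j\psi\,ds\le\frac dK+\eta\log\Big(1+\frac a{\sigma^2}\Big)+2\sqrt{\frac dK}\le5\iota .$$
We choose $\theta$ and $\iota$ so that $C_1\theta\le\delta/8$ and $5C_\theta\iota\le\theta\delta/8$. Then $\Gamma\ge-\theta\delta d/8$ on $[0,s_1]$, and $\Gamma(s_1)\ge\theta\delta d/4$.

Integrate (14) over $[0,s_1]\times\mathcal E$, and use (13) and $\int\phi_{s_1}=1$:
$$\mathbb P(\mathcal E)\le e^{-\theta\delta d/4}+C_\theta d\,e^{\theta\delta d/8-d/2}\le2e^{-\theta\delta d/4}.$$
Since $\log K\le cd$, substituting this into (11) proves the lemma. ∎

### B.4 Induction over rounds

Define
$$E_0=(1-\delta)\tau^2d,\qquad a_l=\sigma^2+E_l,\qquad E_{l+1}=(1-\delta)\,da_l/K .$$
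For $C$ large, $E_l$ is strictly decreasing and $a_l\le K\sigma^2$. For $L\ge1$,
$$E_L\ge(1-\delta)\Big[\tau^2d\big((1-\delta)d/K\big)^L+\sigma^2d/K\Big]. \tag{15}$$

**Lemma 4.** *In the model of Section B.1, let $\mathcal A$ be an affine space of dimension at most $\theta d$, determined by $L$ rounds with at most $n$ queries in total. Then $\operatorname{dist}^2(v,\mathcal A)\ge E_L$ with probability at least $1-e^{-c'd}$, where $c'=c'(\delta)>0$.*

*Proof.* After deleting empty rounds we may assume $L\le n$. Put $\gamma_0=\tau^{-2}$ and $\gamma_{l+1}=\theta K/a_l$. This sequence is increasing for $C$ large.

For the analysis only, introduce observations
$$o_l=v+\mathcal N\big(0,I_d/(\gamma_l-\gamma_{l-1})\big),\qquad l\ge1,$$
with independent noises. Given $o_1,\dots,o_l$, the law of $v$ is $\mathcal N(w_l,I_d/\gamma_l)$ for some $w_l$, with $w_0=0$. Except with probability $e^{-d/8}$,
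$$\|v-w_l\|^2\le2d/\gamma_l\le4a_l/\theta . \tag{16}$$

Let $\epsilon_l$ be the supremum of $\mathbb P(\operatorname{dist}^2(v,\mathcal A)<E_l)$ over affine spaces of dimension at most $\theta d$ that depend on the first $l$ rounds of answers and on $o_1,\dots,o_l$. For $l=0$ the space is fixed. The squared distance then dominates $\tau^2$ times a chi-square with at least $(1-2\theta)d$ degrees of freedom, so $\epsilon_0$ is exponentially small in $d$.

For the inductive step, form $\mathcal H$ from the center $w_l$ and the queries of the first $l+1$ rounds. The space $w_l+\mathcal H$ depends only on $o_1,\dots,o_l$ and the first $l$ rounds of answers. Hence
$$\sigma^2+\operatorname{dist}^2(v,w_l+\mathcal H)\ge a_l$$
except with probability $\epsilon_l$.

Now condition on $o_1,\dots,o_{l+1}$, which leaves the law of the data given $v$ unchanged. Apply Lemma 3 with $(w,\mu,a,\gamma)=(w_l,w_{l+1},a_l,\gamma_{l+1})$. Together with (16), it gives
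$$\epsilon_{l+1}\le\epsilon_l+e^{-d/8}+e^{-\theta\delta d/8}.$$
Summing over $L\le d^2$ rounds proves the lemma. ∎

**Proof of Theorem 1.** We have $\|\hat W-W\|_F^2\ge\|U^\top\hat W-A\|_F^2$. Apply Lemma 4 to each row, with $\mathcal A$ a single point and $\delta/2$ in place of $\delta$. Then use (15). ∎

## C Proof of Theorem 2 and its consequences

### C.1 The lower bound

It remains to add the cost of estimating $U$. Since $\mathcal R((1+\delta)K,L)=o(d)$, we may pass to a subsequence and assume that $\mathbb E\|\hat W-W\|_F^2=o(d)$. Let $\hat V$ hold the top $r$ right singular vectors of $\hat W$, and split the error:
$$\|\hat W-W\|_F^2=\|(\hat W-W)(I-\hat V\hat V^\top)\|_F^2+\|(\hat W-W)\hat V\|_F^2 .$$

The first term is at least the sum over $k$ of the squared distance from row $k$ of $A$ to $\hat W^\top Ue_k+\operatorname{span}\hat V$. By Lemma 4, its mean is at least $(1-o(1))rE_L$.

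For the second term, write $W=BV^\top$ with $V=A^\top(AA^\top)^{-1/2}$ and $B=U(AA^\top)^{1/2}$. By the polar decomposition of Gaussian matrices, $B$ has independent $\mathcal N(0,\tau^2)$ entries and is independent of $V$. Given $(V,X,Y)$, each row of $B$ has covariance
$$\Lambda=(\tau^{-2}I+\sigma^{-2}V^\top X^\top XV)^{-1}.$$
The second term therefore has mean at least $d\,\mathbb E[\lambda_{\min}(\Lambda)\|V^\top\hat V\|_F^2]$.

In probability, $K\Lambda\to\sigma^2I$ and $B^\top B/d\to\tau^2I$. The Eckart–Young theorem gives
$$\|W(I-\hat V\hat V^\top)\|_F\le2\|\hat W-W\|_F=o_P(\sqrt d),$$
so $\|V^\top\hat V\|_F^2\to r$ in probability. By Fatou's lemma, the second term has mean at least $(1-o(1))\sigma^2rd/K$. Adding the two terms and using (15) with a smaller $\delta$ proves the lower bound.

### C.2 A subspace estimate and a polynomial solver

We may assume $L\le\lceil\log K\rceil$, since at that depth the first term of $\mathcal R((1-\delta)K,L)$ is already $o(d/K)$.

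Let $k=\lceil d^{\beta/2}\rceil$, and let $J$ hold the first $k$ columns of $I_d$. Put
$$\hat B=(\hat C-\sigma^2I)J .$$
Let $\hat U$ hold the top $r$ left singular vectors of $\hat B$, and let $\hat P=\hat U\hat U^\top$. Put $t=(\sqrt d+d^{1/4})/\sqrt K$, $b=t+t^2/2$ and $\mathcal I=[1-2b,1+2b]$.

**Lemma 5.** *On an event $\mathcal G$ of probability $1-e^{-\Omega(\sqrt k)}$, the following hold.*

*(i) The spectrum of $\hat\Sigma$ lies in $\mathcal I$, $\|E^\top X/K\|=O(\sqrt{d/K})$ and $\|W\|_F=O(\sqrt d)$.*

*(ii) The top $r$ singular values of $\hat B$ are $\tau^2\sqrt{dk}\,(1+O(k^{-1/4}))$, and the others are $O(\sqrt{d/K})$.*

*(iii) $\|\hat P-UU^\top\|_F=O(K^{-1/2})$, and the least singular value of $J^\top\hat U$ is at least $\frac12\sqrt{k/d}$.*

*(iv) $\|(I-\hat P)W\|_F^2\le(1+o(1))\sigma^2rd/K$.*

*Proof.* Put $T=XA^\top$ and $\tilde U=U+E^\top T(T^\top T)^{-1}$, and let $P_T$ project onto the columns of $T$. Splitting $Y$ along $P_T$ gives
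$$\hat B=\tilde U\,\frac{T^\top T}K\,\tilde U^\top J+R,\qquad R=\Big(\frac{E^\top(I-P_T)E}K-\sigma^2I\Big)J .$$
With the stated probability, (F1) gives (i) and the following estimates:

- $AA^\top$ and $T^\top T/K$ both equal $\tau^2d\,(I+O(k^{-1/4}))$.
- $U^\top JJ^\top U=(k/d)(I+O(k^{-1/4}))$. Here we write $U$ as the polar factor of a Gaussian matrix.
- The $d\times r$ Gaussian matrix $E^\top T(T^\top T)^{-1/2}$ has singular values $(1+o(1))\sigma\sqrt d$.
- $\|R\|=O(\sqrt{d/K})$.

Hence $\|\tilde U-U\|=O(K^{-1/2})$ and $\|(\tilde U-U)A\|_F^2=(1+o(1))\sigma^2rd/K$. Weyl's inequality gives (ii).

Since $\hat B-R$ has rank $r$, we have $\|(I-\hat P)(\hat B-R)\|\le2\|R\|$. It follows that $\|(I-\hat P)\tilde U\|=O((Kk)^{-1/2})$. Parts (iii) and (iv) now follow from the triangle inequality. ∎

For a polynomial $\varphi$ with $\varphi(0)=1$, let $W_\varphi=\hat S\,p(\hat\Sigma)$, where $p(\lambda)=(1-\varphi(\lambda))/\lambda$.

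**Lemma 6.** *If $\sup_{\mathcal I}|\varphi|\to0$, then*
$$\mathbb E\big[\|\hat PW_\varphi-W\|_F^2;\mathcal G\big]\le(1+o(1))\Big(\tau^2r\,\mathbb E\big[\operatorname{tr}\varphi(\hat\Sigma)^2;\operatorname{spec}\hat\Sigma\subset\mathcal I\big]+\frac{2\sigma^2rd}K\Big).$$

*Proof.* Let $\Xi=W_\varphi-W=-W\varphi(\hat\Sigma)+(E^\top X/K)\,p(\hat\Sigma)$. The squared error equals $\|(I-\hat P)W\|_F^2+\|\hat P\Xi\|_F^2$, and (iv) bounds the first term.

On $\mathcal G$ we have $\|\Xi\|\le\|U^\top\Xi\|_F+O(\sqrt{d/K})$. So (iii) gives
$$\|\hat P\Xi\|_F\le(1+o(1))\|U^\top\Xi\|_F+o(\sqrt{d/K}).$$
Finally,
$$\mathbb E\big[\|U^\top\Xi\|_F^2\mid X\big]=\tau^2r\operatorname{tr}\varphi(\hat\Sigma)^2+\frac{\sigma^2r}K\operatorname{tr}\big(\hat\Sigma\,p(\hat\Sigma)^2\big),$$
and $\lambda p(\lambda)^2\to1$ uniformly on $\mathcal I$. ∎

Let $\mathsf U_l$ be the Chebyshev polynomial of the second kind. Put
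$$\varphi_l(\lambda)=\frac{\mathsf U_l((1-\lambda)/2b)}{\mathsf U_l(1/2b)},\qquad W_l=W_{\varphi_l},\qquad \vartheta=\frac b{1-b}=(1+o(1))\sqrt{\frac dK}.$$
The three-term recurrence gives $\mathsf U_l(x)\ge(2x-1)^l$ for $x\ge1$, so the denominator is at least $\vartheta^{-l}$. Thus $\sup_{\mathcal I}|\varphi_l|\le(l+1)\vartheta^l$.

We claim that the expected trace in Lemma 6, for $\varphi=\varphi_L$, is at most $d\,((1+o(1))d/K)^L$. It suffices to consider subsequences on which $L$ is constant or tends to infinity. For constant $L$, use (F3), bounded convergence, and the fact that $\mathsf U_L^2$ has semicircle mean one. For $L\to\infty$, use $(L+1)^2=(1+o(1))^L$. Therefore
$$\mathbb E\big[\|\hat PW_L-W\|_F^2;\mathcal G\big]\le\mathcal R\big((1-o(1))K,L\big). \tag{17}$$

### C.3 Implementation with one-dimensional heads

Embed tokens as $(x,y,0,\dots,0)$. At every layer, each coordinate holds a linear form in the token's original $(x,y)$, with data-dependent coefficients. Let $f,f',f''$ be fixed linear combinations of coordinates. One head of dimension one can write
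$$\Big(\frac1K\sum_if(x_i,y_i)f'(x_i,y_i)\Big)f''$$
into a fresh coordinate. A layer with $kd$ heads can therefore perform any of these operations:

- turn a block $My$ into $M\hat Sx$, or a block $Mx$ into $M\hat\Sigma x$, where $M$ has $k$ rows;
- multiply a block by $\hat B$ or $\hat B^\top$;
- write all the products $(\hat CJ)_{ii'}\,x^{(1)}$, where $x^{(1)}$ is the first coordinate of $x$.

**Unrestricted readout.** In layers $1,\dots,L$, compute $J^\top\hat S\hat\Sigma^ix$ for $i<L$. In layer 1, also compute $\hat B^\top y$ and the products $(\hat CJ)_{ii'}x^{(1)}$. In layers $2,\dots,L$, compute $\hat B^\top\hat S\hat\Sigma^ix$ for $i<L-1$. The budget is at most $3kdL\le d^{1+\beta}$.

The readout recovers $\hat B$ by dividing by $x_q^{(1)}$. On $\mathcal G$, the columns of $\hat U$ are known combinations of those of $\hat B$. The readout can therefore output $\hat Wx_q$, where
$$\hat W=\hat PW_{L-1}+P'(W_L-W_{L-1}),\qquad P'=\hat U(J^\top\hat U)^+J^\top .$$
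Since $P'\hat P=\hat P$,
$$\hat W-\hat PW_L=P'(I-\hat P)\hat S\,\hat\Sigma^{-1}(\varphi_{L-1}-\varphi_L)(\hat\Sigma).$$
On $\mathcal G$ we have $\|P'\|_F^2=O(d/k)$ and $\|(I-\hat P)\hat S\|=O(\vartheta)$. Hence
$$\|\hat W-\hat PW_L\|_F^2=O(L^2d\,\vartheta^{2L}/k)=o(d\,\vartheta^{2L}).$$
The readout returns zero if its output is undefined or longer than $d\|x_q\|$. This does not happen on $\mathcal G$, and the complement of $\mathcal G$ then contributes $o(d/K)$ to the risk. With (17), this proves the upper bound on $R_n$.

**Linear readout.** Let
$$f(\lambda)=1-\big(1-\lambda/(\tau^4dk)\big)^{N_1},\qquad N_1=\lceil8C_0/\beta\rceil+1 .$$
By Lemma 5(ii), $\|f(\hat B\hat B^\top)-\hat P\|=O(1/K)$ on $\mathcal G$. Also $\|W_L\|_F=O(\sqrt d)$ on $\mathcal G$. So $\hat W=f(\hat B\hat B^\top)W_L$ differs from $\hat PW_L$ by $o(\sqrt{d/K})$ in Frobenius norm there.

Since $f(0)=0$, a network can compute $\hat Wx$ in $L+2N_1$ layers. One layer forms $\hat B^\top y$, the next $L$ form $\hat B^\top W_Lx$, and the last $2N_1-1$ multiply alternately by $\hat B$ and $\hat B^\top$. The budget is $kd(L+2N_1)\le d^{1+\beta}$.

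The roots of $\varphi_L$ lie in $\mathcal I$, so its coefficients are $e^{O(L)}$. Gaussian moment bounds then give $\mathbb E\|\hat W\|_F^4\le e^{O(\log^2d)}$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $o(d/K)$. Theorem 2 follows with $L_0=2N_1$. ∎

### C.4 The corollaries and Proposition 2

Even given $U$ and all the data, each row of $A$ has posterior covariance $(\tau^{-2}I+\sigma^{-2}X^\top X)^{-1}$. By Jensen's inequality, every estimator has risk at least $rd/(\tau^{-2}+K/\sigma^2)$. The fine-tuning risk tends to zero, so no $K=O(d)$ matches it. We may thus restrict attention to $K/d\to\infty$.

**Proof of Corollary 1.** Equation (1) says that $\bar K=\rho m$ solves $\mathcal R(\bar K,L)=2\sigma^2rd/m$. We have $m\le\bar K\le d^{O(1)}$. For $x\ge1$,
$$\mathcal R(x\bar K,L)\le\mathcal R(\bar K,L)/x,$$
and the reverse inequality holds for $x\le1$. Fix a small $\delta$. By Theorem 2, for large $d$ the value $K=\lceil(1+3\delta)\bar K\rceil$ matches fine-tuning, and no $K\le(1-3\delta)\bar K$ does. ∎

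**Proof of Corollary 2.** We have $L\le L^\dagger=O(\log d)$. Family (a) has budget at most $LDh=o(d^2/\log d)$. In family (b), the two factor gradients consist of $2d$ linear functionals of $G$ per register, so the total is again $o(d^2/\log d)$.

Let $K\le C'm$ for a constant $C'$. By Theorem 1 with parameter $1/2$, the risk divided by the fine-tuning risk is at least
$$\tfrac12(m/d)^{L^\dagger-L}(2C')^{-L}\ge\tfrac12\big[(m/d)^\delta/(2C')\big]^L\to\infty .$$
So no bounded ratio $K/m$ suffices. ∎

**Proof of Proposition 2.** Newton's iteration
$$M_0=I,\qquad M_{i+1}=2M_i-M_i\hat\Sigma M_i$$
satisfies $I-\hat\Sigma M_i=(I-\hat\Sigma)^{2^i}$. Store $2^{-i}M_ix$ in one block. A single head that uses this block for its values and keys, and $x$ for its queries, performs one step in place.

After $i=\lceil\log_2(2L^\dagger+2)\rceil$ steps, one more layer gives $W_\varphi x$ for $\varphi(\lambda)=(1-\lambda)^{2^i}$. Another $2N_1$ single-head layers apply $f(\hat B\hat B^\top)$, using a bounded number of blocks. For $m\le K\le2m$ and $\operatorname{spec}\hat\Sigma\subset\mathcal I$,
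$$\operatorname{tr}\varphi(\hat\Sigma)^2\le d\,(5d/m)^{2L^\dagger+2}\le d\,(d/m)^{L^\dagger+1}=o(d/m).$$
Lemma 6 and the linear-readout estimates of Section C.3 give risk $(1+o(1))\,2\sigma^2rd/K$. Hence $K^*\le(1+o(1))m$. ∎
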